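# Simulating the Convex Relaxation of Regression Subset Selection: Nearly Free with Replacement, Costly Without

Claude

*Autonomous unpublished manuscript*

**Abstract**

The convex relaxation of subset selection in a $p$-dimensional linear model describes a statistical experiment in which rows are measured fractionally. We ask how many extra measurements a real design needs in order to reproduce the *data* of that experiment up to total variation $\eta$, and so to match it in every decision problem at once. Known rounding methods need order $p^{3/2}$ extra measurements, and we show that no fixed design does better. With replacement, a randomized polynomial-time algorithm needs only $O(p\log(p/\eta))$, which is optimal up to the logarithm. Without replacement no such bound is possible: for constant $\eta$ the worst-case cost lies between $p^{28/27}$ and $O(p^{7/6})$. The two selection models, which have the same worst-case rates for A-, D- and E-optimality, are therefore polynomially separated.

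**Keywords:** experimental design, subset selection, Le Cam deficiency, linear regression

## 1 Introduction

Consider the linear model
$$\boldsymbol y=\mathbf X\beta+\boldsymbol\varepsilon,\qquad \boldsymbol\varepsilon\sim\mathcal N(0,\sigma^2I_n),$$
where $\mathbf X$ has rows $x_1,\dots,x_n\in\mathbb R^p$ and only about $k$ responses can be measured. Wang, Yu and Singh [19] choose the rows by solving a convex program over fractional weights and rounding its solution. To prove that the program bounds the minimax risk from below, they introduce an auxiliary model [19, Definition C.2] in which a row of weight $w_i$ returns
$$y_i=\sqrt{w_i}\,x_i^\top\beta+\varepsilon_i. \tag{1}$$

Rounding theorems for A-optimality recover one number attached to experiment (1), its mean-square error. Data are also used for tests, confidence regions, variable selection and Bayesian inference, often chosen after the measurements are made. This suggests a stronger question.

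*Can a subset of the rows simulate experiment (1) itself, and does it matter whether rows may be repeated?*

We call the number of measurements used beyond $\sum_iw_i$ the *overhead*. Our results are the following.

1. **With replacement**, a randomized algorithm simulates (1) to accuracy $\eta$ with overhead $O(p\log(p/\eta))$. Overhead $\Omega(p)$ is necessary.
2. **Without replacement**, overhead $p^{28/27}$ can be insufficient, even for adaptive algorithms. Overhead $O(p^{7/6}\eta^{-1/3})$ always suffices.
3. For **fixed** (non-random) designs, the worst-case overhead is $\Theta(p^{3/2})$ in both models.

**Table 1.** Worst-case overhead for simulating (1) to constant accuracy. The $O(p^{3/2})$ bound follows from earlier work.

| Design | Model | Upper bound | Lower bound |
|---|---|---|---|
| fixed | either | $O(p^{3/2})$, via [1] | $\Omega(p^{3/2})$ |
| randomized | without replacement | $O(p^{7/6})$ | $p^{28/27}$ |
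| randomized | with replacement | $O(p\log p)$ | $\Omega(p)$ |

### 1.1 Related work

**Rounding fractional designs.** The condition $k=\Omega(p^2/\epsilon)$ of [19] for a $(1+\epsilon)$-approximation has since been reduced to $k=\Omega(p/\epsilon)$ for A- and D-optimality, both with replacement [15, 10] and without [11]. These results concern one criterion at a time.

The general tool is the spectral rounding of Allen-Zhu, Li, Singh and Wang [1], which needs $k=\Omega(p/\epsilon^2)$. That rate is necessary if the selected information matrix must dominate the fractional one up to a factor $1-\epsilon$ [15]. It is also the rate used for other objectives, such as Gaussian width [9]. Camilleri et al. [6] avoid rounding by combining independent sampling with robust estimation, which gives confidence bounds for prescribed directions up to constant factors.

**Comparison of experiments.** Our notion of accuracy is Le Cam's deficiency [17]. For two fixed Gaussian linear designs, exact simulation is equivalent to domination of the information matrices [8]. We are not aware of earlier bounds on the deficiency of a randomized subset relative to the relaxation. Building a simulator from the positive part of a signed solution is a known device in reductions between statistical models; see [14].

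**Discrepancy methods.** Our algorithm without replacement is a random walk in well-chosen subspaces, in the style of [13, 4, 16].

## 2 Problem setup and preliminaries

### 2.1 Selection models and simulation

The noise level is known, and we set $\sigma=1$. For $w\in\mathbb R_+^n$ write
$$|w|=\sum_iw_i,\qquad M(w)=\sum_iw_ix_ix_i^\top.$$
For a multiset $S$ of rows write $M_S=\sum_{i\in S}x_ix_i^\top$. In the notation of [19], $w=k\boldsymbol\pi$. We assume that $M(w)$ is invertible. The letters $c,C$ denote positive absolute constants. Running times assume real arithmetic and exact sampling of Gaussian and uniform variables.

**Definition 2.1** (Selection models). Measuring row $i$ returns $x_i^\top\beta$ plus fresh $\mathcal N(0,1)$ noise. *With replacement*, a row may be measured any number of times. *Without replacement*, each row may be measured at most once, and we require $w\in[0,1]^n$.

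**Definition 2.2** (Simulation). An algorithm *$\eta$-simulates $w$ with overhead $\Delta$* if it never makes more than $|w|+\Delta$ measurements and, for every $\beta\in\mathbb R^p$, the law of its output is within total variation $\eta$ of the law of (1).

Any procedure designed for (1) can be run on the simulated data. For every loss with values in $[0,1]$ and every $\beta$, its risk changes by at most $\eta$.

It is equivalent to output a vector $\tilde\beta$ whose law is within $\eta$ of $\mathcal N(\beta,M(w)^{-1})$. In one direction, apply least squares. In the other, output $\operatorname{diag}(w)^{1/2}\mathbf X\tilde\beta+(I-\Pi)g$, where $g\sim\mathcal N(0,I_n)$ and $\Pi$ projects onto the column space of $\operatorname{diag}(w)^{1/2}\mathbf X$.

### 2.2 Simulation by spectral rounding

If $M_S\succeq M(w)$, adding Gaussian noise to the OLS estimator on $S$ gives an exact simulation. The following is a consequence of [1].

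**Proposition 2.1.** *Given $w\in[0,1]^n$, one can find in deterministic polynomial time a set $S$ with $M_S\succeq M(w)$ and $|S|\le|w|+C(\sqrt{p|w|}+p)$.*

We may always assume that **at most $2p^2$ weights are non-integer**. Indeed, replace the vector $\phi$ of fractional parts by a vertex of the polytope $\{\phi'\in[0,1]^n:M(\phi')=M(\phi),\ |\phi'|=|\phi|\}$. A vertex has at most $p(p+1)/2+1$ fractional coordinates.

Applying Proposition 2.1 to the fractional parts gives exact simulation with overhead $O(p^{3/2})$ in either model. This is the benchmark for our results.

## 3 Main results

Complete proofs are in Appendix A.

### 3.1 Simulation with replacement

We round one row at a time. Suppose that row $i$ has fractional part $\phi$ and leverage $\ell=x_i^\top M(w)^{-1}x_i$. In whitened coordinates, changing its weight by $t$ changes the error variance in a single direction, from $1$ to $v(t)=1/(1+t\ell)$.

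Rounding up or down at random produces a scale mixture of Gaussians. A small upward bias corrects its variance but leaves the wrong shape. To correct the shape, we occasionally measure the row about $1/\ell$ times. This leaves room to inject non-Gaussian noise that cancels the defect. The event is rare enough to cost little.

**Lemma 3.1** (Rounding one row). *Let $L\ge4$, $\phi\in(0,1)$ and $\ell>0$. There is an explicit random pair $(t,\zeta)$, with $\phi+t\in\{0,1,\dots,p+1\}$ and $1+t\ell>0$, such that:*

- *(a) for an independent $g\sim\mathcal N(0,1)$, the law of $\sqrt{v(t)}\,g+\zeta$ is within total variation $2e^{-L}$ of $\mathcal N(0,1)$;*
- *(b) $\mathbb E\,e^{t/(p+1)}\le\exp\big(CL\phi(\ell+1/p)/(p+1)\big)$;*
- *(c) $\mathbb E\,e^{v(t)-1}\le1$.*

**Algorithm 1** (Rounding with rare replication)

1. Discard zero rows and reduce to at most $2p^2$ non-integer weights. Set $L=\max\{4,\log(8p^2/\eta)\}$ and $\boldsymbol e=0\in\mathbb R^p$.
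2. For each non-integer $w_i$ in turn, compute the current $M=M(w)$, $\ell$ and $\phi$. Draw $(t,\zeta)$ from Lemma 3.1. Update $w_i\leftarrow w_i+t$ and $\boldsymbol e\leftarrow \boldsymbol e+\zeta M^{-1}x_i/\sqrt\ell$.
3. If $|w|$ has grown by more than $CpL$, output $0$ without measuring. Otherwise measure each row $w_i$ times and output the OLS estimator plus $\boldsymbol e$.

**Theorem 3.1.** *With replacement, for every $\mathbf X$, $w$ and $\eta\in(0,1/2]$, one can $\eta$-simulate $w$ with overhead $O(p\log(p/\eta))$, in expected polynomial time.*

Thus $(1+\epsilon)k$ measurements reproduce any fractional design of mass $k$ once $k=\Omega(\epsilon^{-1}p\log(p/\eta))$. Up to the logarithm, the rate known for A-optimality holds for all decision problems simultaneously.

Linear overhead is necessary. If $\mathbf X=I_p$ and $w_i=1/4$, then overhead $p/2$ leaves some coordinate unmeasured.

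### 3.2 Simulation without replacement

Algorithm 1 depends on repeating rows. The next theorem shows that no other method achieves its guarantee without repetitions.

**Theorem 3.2.** *For every sufficiently large $p$ there are $\mathbf X$, $w\in[0,1]^n$ and a set $\mathcal A\subseteq\mathbb R^p$ with the following properties.*

- *Least squares in experiment (1) satisfies $\Pr(\hat\beta-\beta\in\mathcal A)\ge7/8$ for every $\beta$.*
- *Every algorithm that measures at most $|w|+p^{28/27}$ rows without replacement, even a randomized and adaptive one, has $\inf_\beta\Pr(\tilde\beta-\beta\in\mathcal A)\le1/8$.*

*In particular, no such algorithm $\eta$-simulates $w$ for any $\eta<3/4$.*

The design pool consists of random directions of weight $1/2$. Any subset has slightly different error variances along selected and unselected directions, which creates excess kurtosis. A simulator can cancel this by correlating its added noise with the subset. We show that doing so is detected by a statistic of degree six.

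Randomization still improves on spectral rounding in this model. Call a row *active* if its weight is more than $1/(4p^2)$ away from both $0$ and $1$. Let $m$ be the total weight of the active rows.

**Algorithm 2** (Random walk followed by spectral rounding)

1. Reduce to at most $2p^2$ non-integer weights. Set $m_0=Cp^{4/3}\eta^{-2/3}$ and $s=c\eta p^{-C}$.
2. While $m\ge m_0$:
   - Put $v_i=M(w)^{-1/2}x_i$ and $\ell_i=\|v_i\|^2$. Let $J$ be the set of active rows with $\ell_i\le2p/m$.
   - For $y\in\mathbb R^J$ put $Y=\sum_{i\in J}y_iv_iv_i^\top$. Find a subspace of dimension $d\ge|J|/4$ on which $\sum y_i=\sum w_iy_i=0$ and $\|Y\|_F^2\le8p^2m^{-2}\|y\|^2$.
   - Draw $y$ uniformly from an orthonormal basis of this subspace and its negatives.
   - Put $B=d^{-1}\sum_{i\in J}\ell_iv_iv_i^\top$. Record independent noise $M(w)^{-1/2}\mathcal N\big(0,s^2(B-\mathbb EY^2)\big)$.
   - Update $w_i\leftarrow w_i+sy_i+s^2\ell_i/d$ for $i\in J$.
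3. Select the rows of weight at least $1-1/(4p^2)$, and round the rest by Proposition 2.1. Simulate the final $w$ exactly and add all the recorded noise.

**Theorem 3.3.** *Without replacement, for every $\mathbf X$, $w$ and $\eta\in(0,1/2]$, Algorithm 2 $\eta$-simulates $w$ with overhead $O(p^{7/6}\eta^{-1/3})$, in time polynomial in $n$ and $1/\eta$.*

### 3.3 Fixed designs

Both algorithms randomize the choice of rows, and this is necessary.

**Theorem 3.4.** *For every sufficiently large $p$ there are $\mathbf X$ and $w\in[0,1]^n$ such that no fixed multiset of at most $|w|+cp^{3/2}$ rows can $\eta$-simulate $w$ with $\eta<3/4$, whatever randomized post-processing is used.*

## 4 Discussions

### 4.1 Simulation with no extra measurements

Overhead can be traded for accuracy.

**Corollary 4.1.** *Let $|w|\le k$ and $k\ge2p$. With at most $k$ measurements, $w$ can be simulated to accuracy*
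$$O\!\left(\frac{p^{3/2}\log k}{k}\right)\ \text{with replacement},\qquad O\!\left(\Big(\frac{p^{5/3}}k\Big)^{3/4}\right)\ \text{without replacement}.$$
*For large $p$, accuracy $1/2$ is impossible on some instances with $k\asymp p^{3/2}$ (with replacement), $k\asymp p^{3/2+1/27}$ (without replacement), and $k\asymp p^2$ (fixed designs).*

With replacement, subset selection therefore becomes asymptotically as informative as its relaxation at $k=p^{3/2}$, up to a logarithm.

### 4.2 On the scope of the results

The guarantees average over the random design. Conditionally on the selected rows, the error generally does not have the target law, as Theorem 3.4 indicates. The simulators also use the known noise level.

Two quantitative gaps remain.

**Open question 1.** *What is the exponent of the worst-case overhead without replacement? We have only placed it in $[28/27,\,7/6]$.*

**Open question 2.** *What is the correct power of the logarithm in Theorem 3.1?*

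## A Technical proofs

The standard inequalities used below are collected in Appendix B.

### A.1 Proof of Proposition 2.1

We use the following result [1, Section 2, Eq. (2.2)]. Let $\epsilon\in(0,1/3]$, let $k\ge5p/\epsilon^2$ be an integer, and let $w\in[0,1]^n$ satisfy $|w|\le k$. Then one can find in deterministic polynomial time a set $S$ with $|S|\le k$ and $M_S\succeq(1-3\epsilon)M(w)$. If $k>n$ one takes all rows, and a singular $M(w)$ is handled on its range.

If $|w|\le360p$, select the rows with $w_i>1/2$. Apply the result to $2w$ on the others, with $\epsilon=1/6$ and $k=720p$.

Otherwise let $\epsilon=\sqrt{10p/|w|}<1/6$ and select the rows with $w_i>1-3\epsilon$. If the remaining mass is at least $|w|/2=5p/\epsilon^2$, apply the result to $w/(1-3\epsilon)$ on the remaining rows. If it is smaller, recurse on those rows. Each level adds overhead $O(\epsilon|w|)=O(\sqrt{p|w|})$, and these terms decrease geometrically. $\square$

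### A.2 Proof of results with replacement

**Proof of Lemma 3.1.** Define
$$T=\lceil\min\{1/\ell,p\}\rceil+1-\phi,\qquad\lambda=\ell+\frac1T,\qquad\theta=\min\Big\{\lambda,\frac1L\Big\},\qquad\rho=\phi(1+8L\lambda).$$
Then $1-\phi<T\le p+1$ and $\lambda\le2\ell+1/p$. Also $\theta T\le4$, because $\lambda T\le4$ when $\ell\le1$ and $T\le2$ when $\ell>1$.

If $\rho\ge1$, take $t=1-\phi$ and $\zeta\sim\mathcal N(0,1-v(t))$. All three claims hold, since $0\le t\le8L\phi\lambda$.

Now assume $\rho<1$, and put
$$a=\phi\lambda<\frac1{8L},\qquad b=(1-\phi)\theta,\qquad q=\rho b-(1-\rho)a,\qquad q_2=(1-\rho)a^2+\rho b^2.$$
We claim that
$$L\Big((1-\rho)a^2+\tfrac12\rho b^2\Big)\le q\le9L\phi\lambda\theta. \tag{2}$$
The left inequality says that $\rho b(1-Lb/2)\ge(1-\rho)a(1+La)$. Since $1-\rho\le1-\phi$ and $b\le\theta$, it follows from
$$(1+8L\lambda)\,\theta\,(1-L\theta/2)\ge\lambda(1+L\phi\lambda).$$
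For $y=L\lambda\le1$ this holds because $(1+8y)(1-y/2)\ge1+y$. For $L\lambda>1$ the left side is at least $4\lambda$ and the right side is at most $9\lambda/8$.

For the right inequality in (2), we have $q=\lambda(\rho-\phi)=8L\phi\lambda\theta$ if $L\lambda\le1$, and $q\le\rho\theta\le9L\phi\lambda\theta$ otherwise. In particular $0<2q_2\le q\le b\le1/4$.

*Construction.* Let
$$t=\begin{cases}-\phi&\text{with probability }(1-q)(1-\rho),\\ 1-\phi&\text{with probability }(1-q)\rho,\\ T&\text{with probability }q.\end{cases}$$
Put $d=1-v(T)\in(0,1)$. For the first two values of $t$,
$$\frac d{v(t)-v(T)}=1+\frac{t\lambda}{1-t/T}\ge1+t\lambda.$$
Hence
$$v(-\phi)\le v(T)+\frac d{1-a},\qquad v(1-\phi)\le v(T)+\frac d{1+b}. \tag{3}$$
In these two cases let $\zeta$ be centered Gaussian, with variance equal to the slack in (3).

For the third case, let $\gamma_u$ denote the $\mathcal N(0,u)$ density and define
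$$r=\gamma_1-(1-q)\big[(1-\rho)\gamma_{1/(1-a)}+\rho\,\gamma_{1/(1+b)}\big],\qquad\text{so that}\quad\int r=q.$$
When $t=T$, let $\zeta/\sqrt d$ have density $r_+/\int r_+$. Rejection sampling from $\gamma_1$ accepts with probability at least $q$ and is needed with probability $q$. It therefore takes constant expected time.

*Proof of (a).* The variable $\sqrt{v(t)}g+\zeta$ has the law of $\sqrt{v(T)}g+\sqrt d\,W$, where $W$ is independent of $g$ and has density $\gamma_1-r+q\,r_+/\int r_+$. The total variation distance between $W$ and $\mathcal N(0,1)$ is $\int r_-$. Since $v(T)+d=1$, it suffices to bound this integral.

Put $u=(x^2-1)/2$. For $y>-1$,
$$\gamma_{1/(1+y)}(x)/\gamma_1(x)=\sqrt{1+y}\,e^{-yx^2/2}\le e^{-yu}.$$
Therefore
$$r(x)\ge\gamma_1(x)\big(1-(1-q)F(u)\big),\qquad F(u)=(1-\rho)e^{au}+\rho e^{-bu}.$$
By (2),
$$F(L)\le1-Lq+L^2\big((1-\rho)a^2+\tfrac12\rho b^2\big)\le1,\qquad F(-\tfrac12)\le1+\frac q2+\frac{q_2}4\le1+q.$$
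The function $F$ is convex, so $(1-q)F\le1$ on $[-1/2,L]$. Thus $r(x)\ge0$ whenever $x^2\le2L$, and
$$\int r_-\le\Pr\big(g^2>2L(1-a)\big)\le e^{-(1-a)L}\le2e^{-L}.$$

*Proof of (b).* By (2), $qT\le36L\phi\lambda$. Hence
$$\mathbb Et\le\rho-\phi+qT\le44L\phi\lambda,\qquad\mathbb Et^2\le\phi^2+\rho+qT^2\le2\phi+44L\phi\lambda(p+1).$$
Now apply $e^y\le1+y+y^2$, valid for $|y|\le1$.

*Proof of (c).* By (3), $v(t)-1$ is at most $da/(1-a)$, $-db/(1+b)$ and $0$ in the three cases. Since $a\le1/32$,
$$(1-\rho)e^{a/(1-a)}+\rho e^{-b/(1+b)}\le1-q+2q_2\le1.$$
By Jensen's inequality the bound $1$ persists when both exponents are multiplied by $d\in(0,1)$. $\square$

**Proof of Theorem 3.1.** If $L>p$, round up all of the at most $2p^2\le2pL$ non-integer weights and simulate exactly. Otherwise run Algorithm 1.

*Accuracy.* Let $M_j$ and $\boldsymbol e_j$ be the state after $j$ steps. Let $\nu_j$ be the law of $\boldsymbol e_j+M_j^{-1/2}g$, where $g$ is an independent standard Gaussian vector.

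Condition on the first $j$ steps and whiten by $M_j$. Let $u$ be the unit vector along the next whitened row. The next covariance is $I+(v(t)-1)uu^\top$, and the added noise is $\zeta u$. Only the coordinate along $u$ changes, so Lemma 3.1(a) gives $\mathrm{TV}(\nu_{j+1},\nu_j)\le2e^{-L}$.

If we ignore the budget check, the error of the output has the last of the laws $\nu_j$, for every $\beta$. This law is within $4p^2e^{-L}\le\eta/2$ of $\nu_0=\mathcal N(0,M(w)^{-1})$.

*Budget.* Let $D_j=\sum\phi_ix_ix_i^\top$, summed over the rows not yet processed, and let $P_j=\operatorname{tr}(M_j^{-1}D_j)$. Since $D_j\preceq M_j$, we have $0\le P_j\le p$. In the coordinates above,
$$P_{j+1}=P_j-\phi\ell+(v(t)-1)\,u^\top D_{j+1}u.$$
The factor $u^\top D_{j+1}u$ lies in $[0,1]$ and is determined by the past.

By Lemma 3.1(c) and Jensen's inequality, $\exp(P_j+\sum_{i\le j}\phi_i\ell_i)$ is a supermartingale. Here $\ell_i$ is the leverage at the time row $i$ is processed. So $\sum_i\phi_i\ell_i\le p+L\le2p$, except with probability $e^{-L}$.

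Lemma 3.1(b) gives a second exponential supermartingale. It shows that, except with probability $e^{-L}$,
$$\sum_it_i\le CL\sum_i\phi_i(\ell_i+1/p)+(p+1)L.$$
Since $\sum_i\phi_i\le2p^2$, the two bounds give $\sum_it_i=O(pL)$. The budget check fails with probability at most $2e^{-L}\le\eta/2$. $\square$

### A.3 Two tools for lower bounds

For a Borel set $\mathcal A$, the quantity $\sup_\mu\Pr(\mathcal N(\mu,\Sigma)\in\mathcal A)$ is nonincreasing in $\Sigma$, because additional Gaussian noise is a random shift. Define
$$Q_S(\mathcal A)=\lim_{\lambda\downarrow0}\ \sup_\mu\Pr\big(\mathcal N(\mu,(M_S+\lambda I)^{-1})\in\mathcal A\big).$$
Monotonicity and continuity in total variation give
$$\Sigma\succ0,\quad M_S\preceq\Sigma^{-1}\quad\Longrightarrow\quad Q_S(\mathcal A)\le\sup_\mu\Pr\big(\mathcal N(\mu,\Sigma)\in\mathcal A\big). \tag{4}$$

**Lemma A.1.** *Suppose that a randomized adaptive algorithm always measures a multiset from a finite family $\mathcal S$. Then $\inf_\beta\Pr(\tilde\beta-\beta\in\mathcal A)\le\max_{S\in\mathcal S}Q_S(\mathcal A)$.*

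*Proof.* Give $\beta$ the prior $\mathcal N(0,I/\lambda)$. Conditionally on the data and the algorithm's randomness, $\tilde\beta-\beta$ is Gaussian with covariance $(M_S+\lambda I)^{-1}$. Average, and let $\lambda\downarrow0$. $\square$

**Lemma A.2.** *Let $P$ be an orthogonal projection of rank $d$, and let $\mathcal A=\{z:\|Pz\|^2\le d+4\sqrt d\}$. If $M(w)\succeq I$, then $\Pr(\mathcal N(0,M(w)^{-1})\in\mathcal A)\ge7/8$. If $\operatorname{tr}(PM_S)\le d-21\sqrt d$, then $Q_S(\mathcal A)\le1/8$.*

*Proof.* The first claim follows from the inequalities of Anderson and Chebyshev.

For the second, let $H$ be the compression of $M_S+\lambda I$ to the range of $P$. The compression of $(M_S+\lambda I)^{-1}$ dominates $H^{-1}\succeq(2I-H)_+$. For small $\lambda$, the eigenvalues $\sigma_j\in[0,2]$ of the last matrix sum to at least $d+20\sqrt d$. By Anderson's inequality it suffices to bound $\Pr(\sum_j\sigma_jg_j^2\le d+4\sqrt d)$. Chebyshev's inequality bounds this by $8d/(16\sqrt d)^2<1/8$. $\square$

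### A.4 Proof of Theorem 3.2

Let $K=\lfloor p^{3/20}\rfloor$, $N=Kp$ and $\omega=\sqrt{(\log p)/K}$. We write $\operatorname{av}$ for the average over $i\in[N]$, and $\tilde O$ hides powers of $\log p$.

Let $U$ be a matrix with unit rows $u_1,\dots,u_N\in\mathbb R^p$. Put $G_{ij}=u_i^\top u_j$ and $W_a=\sum_ia_iu_iu_i^\top$. For $\xi\in\{\pm1\}^N$ put
$$\bar\xi=\operatorname{av}\xi_i,\qquad\Sigma_\xi=I-\frac{W_\xi}{4K}.$$

**Lemma A.3.** *For large $p$ there is a choice of $U$ such that the following hold for all $\xi\in\{\pm1\}^N$, $a\in[-1,1]^N$ and $\mu\in\mathbb R^p$.*

1. *$\|U\|^2\le2K$, and $|G_{ij}|\le(\log p)/\sqrt p$ for $i\ne j$.*
2. *$\operatorname{av}|u_i^\top W_\xi u_i-\xi_i-K\bar\xi|\le CK/\sqrt p$.*
3. *$\big|\sum_{i\ne j}a_ia_jG_{ij}\,u_i^\top\Sigma_\xi u_j\big|\le CK\big(K\sqrt p+|\sum_ia_i|\big)$.*
4. *With $r=\|\mu\|/\sqrt p$, the empirical law of $(u_i^\top\mu)_i$ is within 2-Wasserstein distance $Cr\omega$ of $\mathcal N(0,r^2)$.*

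Bounds like item 4 are studied in much greater generality in [3].

*Proof.* Take the $u_i$ independent and uniform on the sphere. Item 1 holds with high probability by Facts B.3 and B.5. The norm bound fails with probability at most $e^{-cp}$.

On the convex set $\{\|U\|^2\le2K\}$, and for coefficients in $[-1,1]$, the functions $\operatorname{tr}(W_aW_{a'})$ and $\operatorname{tr}(W_aW_{a'}W_{a''})$ are Lipschitz in $U$ for the Frobenius norm. Their constants are $CK^{3/2}\sqrt p$ and $CK^{5/2}\sqrt p$. Composing them with the metric projection onto this set makes them globally Lipschitz and changes their means by $o(1)$.

Apply Fact B.3 with a union bound over at most $2^{3N}$ sign vectors. With high probability, the two traces are within $CK^2\sqrt p$ and $CK^3\sqrt p$ of their respective means. By multilinearity this extends to all coefficients in $[-1,1]$.

For item 2, note that $\operatorname{tr}(W_aW_\xi)=\sum_ia_i\,u_i^\top W_\xi u_i$ and $\mathbb E\,u_i^\top W_\xi u_i=(1-1/p)\xi_i+K\bar\xi$. Take $a_i$ to be the sign of the $i$th deviation.

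The sum in item 3 equals $\operatorname{tr}(W_a^2\Sigma_\xi)-\operatorname{tr}(W_{a\circ a}\Sigma_\xi)$, so it is within $CK^2\sqrt p$ of its mean. For $i\ne j$,
$$\mathbb E\,G_{ij}\,u_i^\top\Sigma_\xi u_j=\frac1p-\frac1{4K}\Big(\frac{\xi_i+\xi_j}p+\frac{N\bar\xi-\xi_i-\xi_j}{p^2}\Big).$$
Summing against $a_ia_j$ gives a mean of size at most $CK(|\sum_ia_i|+1)$.

For item 4, scale so that $r=1$. For fixed $\mu$, the expected distance is $O(N^{-1/4}+p^{-1/2})$, by Fact B.6 and the coupling $u_i=g_i/\|g_i\|$. The distance is $K^{-1/2}$-Lipschitz in $U$, so it exceeds its mean by $t$ with probability at most $2e^{-cNt^2}$. Take $t=C\omega$ and a union bound over a $1/p$-net of directions, of size at most $(3p)^p$. Item 1 extends the bound to all directions. $\square$

**The instance.** Take the $N$ rows $u_i/\sqrt{2K}$, each of weight $1/2$. Their information matrix is $U^\top U/(4K)\preceq I/2$. Add $p$ rows of weight $1$ so that $M(w)=I$. Then $|w|=N/2+p$.

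Let $N_1=\lfloor N/2+pK^{1/4}/\log p\rfloor$. Since $3/80>1/27$, we have $N_1\ge|w|+p^{28/27}$ for large $p$.

Enlarge any admissible subset $S$ so that it contains the $p$ added rows and exactly $N_1$ of the others. Let $\xi_i=1$ for selected rows and $\xi_i=-1$ for unselected rows. Then
$$M_S\preceq I+\frac{W_\xi}{4K}\preceq\Sigma_\xi^{-1},\qquad\tfrac12I\preceq\Sigma_\xi\preceq\tfrac32I,\qquad\bar\xi\asymp\frac{K^{-3/4}}{\log p}.$$
By Lemma A.1 and (4), it suffices to find a set $\mathcal A$ of standard Gaussian measure at least $7/8$ that has measure at most $1/8$ under every such $\mathcal N(\mu,\Sigma_\xi)$.

**The test.** Let $H_l$ be the monic Hermite polynomial of degree $l$. For $z\in\mathbb R^p$ write $z_i=u_i^\top z$, and define
$$\Phi_l(z)=\operatorname{av}H_l(z_i),\qquad\Psi(z)=\frac1{KN}\sum_{i\ne j}G_{ij}H_3(z_i)H_3(z_j).$$
With $\tau=p^{-0.49}$, let
$$\mathcal A=\big\{z:\ \max_i|z_i|\le\log p,\ \ |\Phi_2|,|\Phi_4|,|\Phi_6|,|\Psi|\le\tau\big\}.$$

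Since $\|U\|^2\le2K$, each of the four statistics has gradient of norm at most $Cp^{-1/2}(1+\max_i|z_i|)^5$. Suppose that $Z\sim\mathcal N(\mu,\Sigma)$ with $\Sigma\preceq2I$ and $\max_i|\mu_i|\le2\log p$. Then Fact B.2 shows that each statistic has standard deviation $\tilde O(p^{-1/2})=o(\tau)$.

Under $\mathcal N(0,I)$ we have $\mathbb E\Phi_l=0$ and $\mathbb E\Psi=6(KN)^{-1}\sum_{i\ne j}G_{ij}^4=\tilde O(1/p)$. So $\mathcal A$ has standard Gaussian measure $1-o(1)$.

Now let $Z\sim\mathcal N(\mu,\Sigma_\xi)$, and suppose for a contradiction that $\Pr(Z\in\mathcal A)>1/8$. Then $\max_i|\mu_i|\le2\log p$. By Chebyshev's inequality,
$$|\mathbb E\Phi_2|,\ |\mathbb E\Phi_4|,\ |\mathbb E\Phi_6|,\ |\mathbb E\Psi|\le2\tau. \tag{5}$$

**Step 1: the marginal variances.** Write $\operatorname{Var}Z_i=1-\delta_i$, so that $|\delta_i|\le1/2$. Put $\tilde\delta_i=(\xi_i+K\bar\xi)/(4K)$.

Item 2 of Lemma A.3 gives $\operatorname{av}|\delta_i-\tilde\delta_i|=O(p^{-1/2})$. Hence replacing $\delta_i$ by $\tilde\delta_i$ changes the average of any fixed polynomial in $(\mu_i,\delta_i)$ by $o(\tau)$.

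Let $\epsilon=\operatorname{av}\tilde\delta_i\asymp K^{-3/4}/\log p$. Then $\tilde\delta_i\in[\epsilon/2,2\epsilon]$, and
$$\operatorname{av}\delta_i^2=\epsilon^2+\frac{1+o(1)}{16K^2}. \tag{6}$$
We also have $\tilde O(K\tau)=o(\epsilon^3)$, because $K\tau\asymp p^{-0.34}$ and $\epsilon^3\asymp p^{-0.3375}/\log^3p$.

**Step 2: the moments of the shift.** The Hermite means are
$$a_i:=\mathbb EH_2(Z_i)=\mu_i^2-\delta_i,\qquad h_i:=\mathbb EH_3(Z_i)=\mu_i^3-3\delta_i\mu_i,$$
$$\mathbb EH_4(Z_i)=\mu_i^4-6\delta_i\mu_i^2+3\delta_i^2,\qquad\mathbb EH_6(Z_i)=\mu_i^6-15\delta_i\mu_i^4+45\delta_i^2\mu_i^2-15\delta_i^3.$$
By (5), $\operatorname{av}\mu_i^2=\epsilon+O(\tau)$ and $\operatorname{av}\mu_i^6\le30\epsilon\operatorname{av}\mu_i^4+C\epsilon^3$. Hölder's inequality then gives
$$\operatorname{av}\mu_i^6=O(\epsilon^3),\qquad\operatorname{av}h_i^2=O(\epsilon^3). \tag{7}$$

Comparing second moments in item 4 of Lemma A.3 gives $r^2=\|\mu\|^2/p=\epsilon(1+O(\omega))$. Applying Cauchy–Schwarz under the optimal coupling gives
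$$|\operatorname{av}\mu_i^4-3r^4|\le Cr\omega\,(\operatorname{av}\mu_i^6+r^6)^{1/2}.$$
Therefore
$$\operatorname{av}\mu_i^4=3\epsilon^2+O(\epsilon^2\omega). \tag{8}$$

**Step 3: the pair statistic.** Let $s_{ij}=u_i^\top\Sigma_\xi u_j$. The Gaussian covariance expansion gives
$$\mathbb E\,H_3(Z_i)H_3(Z_j)=h_ih_j+9s_{ij}a_ia_j+18s_{ij}^2\mu_i\mu_j+6s_{ij}^3.$$
We have $|s_{ij}|\le2$ and $\sum_{i,j}s_{ij}^2=\|U\Sigma_\xi U^\top\|_F^2\le9K^2p$. By item 1, the last two terms contribute $\tilde O(p^{-1/2})$ to $\mathbb E\Psi$.

Next, $\max_i|a_i|=\tilde O(1)$, and $|\sum_ia_i|\le2\tau N$ by (5). By item 3, the second term contributes $\tilde O(\tau)$. Hence
$$\mathbb E\Psi=\frac{\|U^\top h\|^2-\|h\|^2}{KN}+\tilde O(\tau).$$
With (5) and (7), this yields $\|U^\top h\|^2=O(N\epsilon^3)$. Consequently
$$|\operatorname{av}h_i\mu_i|\le\frac{\|U^\top h\|\,\|\mu\|}N=O\Big(\frac{\epsilon^2}{\sqrt K}\Big). \tag{9}$$

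**Step 4: the contradiction.** For each $i$,
$$\mathbb EH_4(Z_i)-2h_i\mu_i=3\delta_i^2-\mu_i^4.$$
Average this identity over $i$. By (5) and (9), the left side is $O(\tau+\epsilon^2/\sqrt K)=o(K^{-2})$. By (6) and (8), and since $\epsilon^2\omega=o(K^{-2})$, the right side is $(3+o(1))/(16K^2)$. This is impossible for large $p$. $\square$

### A.5 Proof of Theorem 3.3

*Each step is well defined.* Since $\sum_iw_i\ell_i=p$, the rows in $J$ carry weight at least $m/2$. Thus $|J|\ge m/2$.

The quadratic form $y\mapsto\|Y\|_F^2$ has trace $\sum_{i\in J}\ell_i^2\le4|J|p^2/m^2$. At least half of its eigenvalues are therefore at most $8p^2/m^2$. Imposing the two linear constraints leaves dimension $d\ge|J|/4\ge m/8$.

We have $\mathbb E\,yy^\top\preceq I/d$, so the Schur product theorem gives
$$\mathbb EY^2=\sum_{i,j}\mathbb E[y_iy_j]\,(v_i^\top v_j)\,v_iv_j^\top\preceq B.$$
The choice of $s$ keeps all weights in $[0,1]$.

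*The error of one step.* In whitened coordinates, the new covariance together with the recorded noise is
$$(I+sY+s^2B)^{-1}+s^2(B-\mathbb EY^2)=I+E,\qquad E=-sY+s^2(Y^2-\mathbb EY^2)+O(s^3).$$
Let $\gamma$ be the standard Gaussian density. By the heat equation and Taylor's theorem, the density of $\mathcal N(0,I+E)$ is
$$\gamma+\tfrac12\langle E,\nabla^2\gamma\rangle+\tfrac18\langle E\otimes E,\nabla^4\gamma\rangle,$$
up to an $L^1$ error $O(p^Cs^3)$. After averaging over $y$, the only correction of order lower than $s^3$ is $\frac{s^2}8\langle\mathbb E[Y\otimes Y],\nabla^4\gamma\rangle$.

By Hermite orthogonality, this correction has $L^1$ norm at most $Cs^2\|\mathbb E[Y\otimes Y]\|_F$. As an operator on matrices, $\mathbb E[Y\otimes Y]$ has rank at most $d$ and norm at most $8p^2/(m^2d)$. One step therefore costs total variation at most
$$Cs^2p^2m^{-5/2}+O(p^Cs^3).$$
It raises $|w|$ by at most $8ps^2/m$.

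*Summing over steps.* Let $V=\sum_{i\text{ active}}(w_i-w_i^2/2)$, so that $m/2\le V\le m\le2p^2$. The linear constraints on $y$ remove the first-order change in $V$. Since $m\ge m_0\ge64p$, each step changes $V$ by at most
$$8ps^2/m-s^2/2+O(s^3)\le-s^2/4.$$
Deactivating a row only lowers $V$.

Hence there are $O(p^2/s^2)$ steps. At the start of the step that is $j$ places before the last, $V\ge m_0/2+js^2/4$. Summing the errors as in the proof of Theorem 3.1 gives total variation at most
$$Cp^2m_0^{-3/2}+O(p^{C}s)\le\eta.$$
The same comparison shows that $|w|$ grows by $O(p\log(2p))$.

The last stage rounds up weights near $1$ at a total cost below $1$. It applies Proposition 2.1 to mass at most $m_0+1$. The overhead is $O(\sqrt{pm_0}+p\log(2p))=O(p^{7/6}\eta^{-1/3})$. $\square$

### A.6 Proof of Theorem 3.4

Assume that $4$ divides $p$. Otherwise append at most three coordinate rows of weight $1/4$, which the test below ignores.

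Let $n=\lfloor c_0p^2\rfloor$ and $\kappa=c_1p$, where $c_1\ll c_0$ are small constants. Let $\mathbf X=[A\ \ B]/\sqrt p$, where $A$ and $B$ are independent $n\times(p/2)$ random sign matrices. Put $w_i=p\kappa/n$.

Consider a multiset $S$ of at most $n$ rows, with diagonal multiplicity matrix $D$. Two blocks of $M_S$ are $M_{11}=A^\top DA/p$ and $M_{12}=A^\top DB/p$.

**Claim.** With high probability, for every such $S$, either $M_{11}$ has at least $p/4$ eigenvalues below $\kappa/2$, or the nuclear norm satisfies $\|M_{12}\|_*\ge c_2p\sqrt\kappa$. Here $c_2$ does not depend on $c_0$ or $c_1$.

To prove this, fix $A$ and $D$, and suppose that the first alternative fails. Let $E$ have $p/4$ orthonormal rows with $EM_{11}E^\top\succeq(\kappa/2)I$. Put $F=EA^\top D$. Since $D^2\succeq D$, we have $FF^\top\succeq(p\kappa/2)I$. Therefore
$$\|M_{12}\|_*\ge\frac{\|FB\|_*}p\ge\sqrt{\frac\kappa{2p}}\,\|Z\|_*,\qquad Z=(FF^\top)^{-1/2}FB.$$

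The matrix $(FF^\top)^{-1/2}F$ has orthonormal rows. So $\mathbb E\|Z\|_F^2=p^2/8$ and $\mathbb E\operatorname{tr}\big((ZZ^\top)^2\big)=O(p^3)$. Hölder's inequality gives $\mathbb E\|Z\|_*\ge cp^{3/2}$.

The function $\|Z\|_*$ is convex and $\sqrt p$-Lipschitz in $B$. By Fact B.4, it falls below half its mean with probability at most $Ce^{-cp^2}$. There are at most $4^n$ multisets, so the claim follows when $c_0$ is small.

**Conclusion.** Suppose that $|S|\le p(\kappa+c_2\sqrt\kappa)$. We show that there is a projection $P$ of rank $d\ge p/4$ with
$$\operatorname{tr}(PM_S)\le d(\kappa-c_2\sqrt\kappa).$$
In the first alternative this is immediate. In the second, project onto $\{(x,-Ox):x\in\mathbb R^{p/2}\}$, where the orthogonal matrix $O$ satisfies $\operatorname{tr}(OM_{12})=\|M_{12}\|_*$. This gives $\operatorname{tr}(PM_S)=|S|/2-\|M_{12}\|_*$, as required.

By Fact B.5, with high probability
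$$M(w)\succeq\kappa\big(1-C\sqrt{p/n}\big)I\succeq\big(\kappa-\tfrac12c_2\sqrt\kappa\big)I,$$
provided that $c_1/c_0$ is small. Divide all information matrices by the last scalar. Then $M(w)\succeq I$ and, for small $c_1$,
$$\operatorname{tr}(PM_S)\le d\Big(1-\frac{c_2}{2\sqrt\kappa}\Big)\le d-21\sqrt d.$$
Lemmas A.1 and A.2 rule out every $\eta<3/4$. The excluded overhead is $c_2p\sqrt\kappa\asymp p^{3/2}$. $\square$

### A.7 Proof of Corollary 4.1

*Upper bounds.* Let $\Delta$ be the overhead at accuracy $\eta$. If $\Delta\le k/2$, simulate $(1-\Delta/k)w$. By Pinsker's inequality, this rescaling changes the law of the least squares estimator by at most $\Delta\sqrt p/k$ in total variation. So accuracy $\eta+2\Delta\sqrt p/k$ is achievable, and this bound is trivial when $\Delta>k/2$.

Take $\eta=1/k$ in Theorem 3.1, and $\eta=\min\{1/2,(p^{5/3}/k)^{3/4}\}$ in Theorem 3.3.

*Lower bounds.* In dimension $d=\lfloor p/2\rfloor$, start from one of three instances, each with its test and its excluded overhead $\Delta$:

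- $\mathbf X=I_d$ and $w_i=1/4$, with $\Delta=d/2$ and a large ball as the test;
- the instance of Theorem 3.2;
- the instance of Theorem 3.4.

Let $k=\lfloor\Delta\sqrt d/21\rfloor$. This exceeds $|w|$ in all three cases, taking $c_1$ small in the last. Add $p-d$ new coordinates, with $k$ copies of each new coordinate vector. Spread weight $k-|w|$ uniformly over the new rows.

A design with $k$ rows either has at most $|w|+\Delta$ old rows, or has at most $k-|w|-\Delta$ new rows. In the first case it fails the old test. In the second it fails the test of Lemma A.2 on the whitened new coordinates.

The relaxed experiment passes both tests with probability at least $3/4$. By Lemma A.1, the worst-case probability that the algorithm passes both is at most $1/8$. The gap exceeds $1/2$. $\square$

## B Some concentration inequalities

**Fact B.1** (Anderson [2]). *If $\mathcal A$ is symmetric and convex and $\Sigma'\preceq\Sigma$, then $\Pr(\mathcal N(\mu,\Sigma)\in\mathcal A)\le\Pr(\mathcal N(0,\Sigma')\in\mathcal A)$ for every $\mu$.*

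**Fact B.2** (Gaussian Poincaré inequality [5]). *If $Z\sim\mathcal N(\mu,\Sigma)$ and $f$ is smooth, then $\operatorname{Var}f(Z)\le\|\Sigma\|\,\mathbb E\|\nabla f(Z)\|^2$.*

**Fact B.3** ([12]). *Let $f$ be a function of independent uniform points on $S^{p-1}$ that is $\Lambda$-Lipschitz for the Euclidean metric on the product. Then $\Pr(|f-\mathbb Ef|>t)\le2e^{-cpt^2/\Lambda^2}$.*

**Fact B.4** (Talagrand; see [12]). *A convex $\Lambda$-Lipschitz function $f$ of independent random signs satisfies $\Pr(|f-\mathbb Ef|>t)\le Ce^{-ct^2/\Lambda^2}$.*

**Fact B.5** ([18, Theorem 4.6.1]). *Let $u_1,\dots,u_n$, with $n\ge p$, be independent and uniform on $S^{p-1}$ or on $\{\pm p^{-1/2}\}^p$. Then $\|\frac pn\sum_iu_iu_i^\top-I\|\le C\sqrt{p/n}$ with probability at least $1-2e^{-p}$.*

**Fact B.6** ([7, Theorem 1]). *The empirical law $\nu_n$ of $n$ independent standard normal variables satisfies $\mathbb E\,W_2^2(\nu_n,\mathcal N(0,1))\le Cn^{-1/2}$.*
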